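# When Robust Generalization Needs Only Polynomial Size: Perspective of Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jin, Zhong, Hopcroft and Wang (2022) proved that low robust test error can require ReLU networks of size exponential in the dimension $d$, even on well-separated, linearly separable data. They asked which reasonable assumptions make polynomial size sufficient. We give an answer that restricts only the shape of the input distribution. Suppose that the inputs lie in the unit ball and that their law is dominated by a sum of $m$ log-concave probability measures. Then, for every $2\epsilon$-separated labeling, a ReLU network with $(md/\alpha)^{\mathrm{poly}(1/\epsilon)}$ parameters has robust test error at most $\alpha$ at an $\ell_2$ radius $\mathrm{poly}(\epsilon)$ that does not depend on $d$. No bound is placed on the intrinsic dimension, the condition numbers, or the complexity of the densities. The exponent must grow polynomially with $1/\epsilon$, even for $m=2$ and linearly separable data. The main step replaces the denoiser of an arbitrary log-concave measure by a small circuit that stays accurate under attack.

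## 1 Introduction

Neural networks that are accurate on clean inputs can be fooled by small perturbations (Szegedy et al., 2013). Adversarial training (Madry et al., 2017) largely removes this weakness on the training set, but much of it remains at test time. Overlap between classes does not explain the gap, since the classes of common data sets are far apart compared with the attack radius (Yang et al., 2020).

Li et al. (2022) proposed an explanation based on expressive power. They showed that $\tilde O(Nd)$ parameters robustly fit $N$ separated points, while low robust test error can require $\exp(\Omega(d))$ parameters. Their lower bound holds for linearly separable data and arbitrarily small attacks. For data and attacks confined to a $k$-dimensional manifold, they obtained bounds exponential in $k$. They left open the problem of finding reasonable assumptions under which polynomial size is enough.

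Their hard distribution consists of exponentially many isolated points. We show that such fragmentation is necessary: high dimension alone does not force exponential size.

**Definition 1.1 (Covered data).** A distribution $P$ of labeled points is *$m$-covered* if its input marginal $P_X$ is supported in the Euclidean unit ball and
$$P_X\le\mu_1+\dots+\mu_m$$
for some log-concave probability measures $\mu_i$. Repetitions are allowed.

This includes mixtures of $m$ truncated Gaussians, point masses, or uniform measures on convex sets of any dimension. The classes themselves need not be convex. A class that is uniform on a set filling a $1/m$ fraction of its convex hull is covered by $m$ measures. Two equally likely concentric shells, each holding half the volume of its ball, are 2-covered.

Our contributions are as follows.

- In Section 2, we construct a small circuit that robustly distinguishes two log-concave measures of bounded covariance.
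- In Section 3, we remove the covariance condition.
- In Section 4, we prove the main result: every separated, $m$-covered task has a robust classifier of size polynomial in $m$, $d$ and the inverse error.
- In Section 5, we show that the degree of this polynomial must grow polynomially with the inverse separation.

**Table 1.** Network size for robust generalization at separation $2\epsilon$ and radius $\epsilon^C$.

| | Arbitrary data (Li et al., 2022) | $m$-covered data |
|---|---|---|
| Upper bound | $\exp(O(d))$ | $(md/\alpha)^{\epsilon^{-C}}$ (Thm 4.1) |
| Lower bound | $\exp(\Omega(d))$ | $d^{\Omega(\epsilon^{-1/5})}$ for $m=2$ (Thm 5.1) |

### 1.1 Implications of our results

First, an exponential lower bound at small constant radii needs data that cannot be covered by subexponentially many log-concave measures. Complexity inside the pieces does not suffice, even if each is a full-dimensional polytope with exponentially many facets.

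Second, on covered data the robust generalization gap can be made small with polynomially many parameters and samples (Corollary 4.2).

Third, the radius is large. In $[0,1]^d$, it lets the adversary change every pixel by a constant amount.

The result has limits. The radius is $\epsilon^C$ for a large constant $C$, whereas unrestricted classifiers attain any radius below $\epsilon$. Separation is measured in $\ell_2$. We do not give an efficient training algorithm.

### 1.2 Related works

**Size of robust networks.** Nakkiran (2019) separated the complexity of robust and standard classification. The memorization bounds of Li et al. were refined by Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). One can control test error by memorizing a net of the support, but in our setting such a net can have $\exp(\Omega(d))$ points.

**Robustness under distributional assumptions.** Schmidt et al. (2018) and Bhagoji et al. (2019) analyze Gaussian classes with a common covariance, where linear classifiers suffice. Lange and Vasilyan (2025) robustly learn halfspaces under subgaussian isotropic log-concave marginals. Lange, Marcussen and Vasilyan (2026) agnostically learn robust classifiers, with an extension to isotropic strongly log-concave marginals. When such a marginal is rescaled to unit radius, any two sets of constant mass are within distance $\tilde O(d^{-1/2})$. The regime of constant separation therefore does not arise there.

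**Function approximation.** Bizeul and Klartag (2025) study polynomial approximation of Lipschitz functions under log-concave measures, and the Gaussian rate is now known in the strongly log-concave case (arXiv:2612.44755). These are $L^2$ bounds. They do not control an attacked input, which may lie in a region of probability $e^{-\Omega(d)}$. Bai et al. (2019) construct discriminators that detect Wasserstein distance for several parametric families.

**Diffusions.** Classification by denoising loss appears in A. Li et al. (2023) and Chen et al. (2024). We use stochastic localization (Eldan, 2013), Guan's (2024) covariance estimate, and a discretized Brownian transport map (Mikulincer and Shenfeld, 2024). Klartag and Lehec (2025) also couple localization processes through a common Brownian motion. Our view of an attack as an online drift was suggested by computational concentration of measure (Etesami et al., 2020). One step uses randomized smoothing (Cohen et al., 2019).

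### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Hilbert norm, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$, and $W$ for the 2-Wasserstein distance. The unit ball is $\mathcal B$, and $\mu|_E$ is $\mu$ conditioned on $E$. Universal constants $C,c>0$ may change between lines.

A measure is *log-concave* if it has density $e^{-V}$ on an affine subspace, with $V$ convex and possibly infinite. It is *$K$-strongly log-concave* if $V-K|x|^2/2$ is convex. Sets $A,B$ are *$2\epsilon$-separated* if their distance is at least $2\epsilon$. The robust test error is
$$\mathcal L_P^\delta(f)=P\{(x,y):\operatorname{sgn}f(x')\ne y\text{ for some }x'\text{ with }|x'-x|\le\delta\},$$
with $\operatorname{sgn}0=-1$. The size of a network is its number of nonzero parameters.

## 2 Robust Discrimination under Bounded Covariance: A Warm-up

We work with circuits first and convert them to networks at the end.

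**Definition 2.1.** A function $h:\mathbb R^n\to\mathbb R$ is *$s$-computable* if, for every $R\ge2$, there is a randomized Boolean circuit of size at most $(nR)^s$ with the following property. Reading binary digits of any $x$ with $|x|\le R$, it returns $h(x)$ within $1/R$ with probability at least $2/3$.

**Theorem 2.2.** Let $\mu,\nu$ be centered, compactly supported, log-concave measures on $\mathbb R^n$ with covariances at most $I$, and let $0<\theta<c$. There is a $\theta^{-C}$-computable function $h$ such that, for every compactly supported probability measure $\pi$,
$$\begin{aligned}
\int h\,d\pi&\ge W(\mu,\nu)^2-\theta n-\theta^{-19}W(\pi,\mu)^2,\\
-\int h\,d\pi&\ge W(\mu,\nu)^2-\theta n-\theta^{-19}W(\pi,\nu)^2.
\end{aligned}$$

The measure $\pi$ will be the law of the attacked inputs, so it must be arbitrary. Polynomials can be very unstable under such changes of law. The following device stabilizes their evaluation. For a linear map $T$, let $[T]_\lambda$ be obtained by lowering to $\lambda$ every singular value that exceeds $\lambda$.

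**Lemma 2.3 (Clipped substitution).** Let $F$ be a $\lambda$-Lipschitz map from $\mathbb R^n$ to a Hilbert space, and let $Q(z)=q+Tz$ be affine. If $g$ is standard Gaussian and $\hat g$ is any random vector, then
$$\|q+[T]_\lambda\hat g-F(g)\|\le\|Q(g)-F(g)\|+\lambda\|\hat g-g\|.$$
This also holds when $(F,Q)$ is random and independent of $g$.

*Proof.* Condition on $(F,Q)$. Write $F(g)=q'+T'g+E(g)$, with $E$ orthogonal to affine functions. Then $T'=\mathbb E\nabla F(g)$ has operator norm at most $\lambda$, and
$$\|Q(g)-F(g)\|^2=|q-q'|^2+|T-T'|_{\rm HS}^2+\|E(g)\|^2.$$
Clipping is the Hilbert–Schmidt projection onto the convex set of maps of operator norm at most $\lambda$. This set contains $T'$, so replacing $T$ by $[T]_\lambda$ does not increase the right side. Now remove the conditioning and use $|[T]_\lambda(\hat g-g)|\le\lambda|\hat g-g|$. ∎

*Proof sketch of Theorem 2.2.* The denoising residuals of a diffusion that generates $\nu$ form a Lipschitz function of its Gaussian increments. We store a low-degree approximation of this function. Given an input, we observe it through decreasing noise, estimate the increments one at a time, and substitute them using Lemma 2.3. The resulting denoiser has small excess loss on $\pi$ when $\pi$ is near $\nu$. It has large excess loss when $\pi$ is near $\mu$ and $\mu$ is far from $\nu$. We take $h$ to be a multiple of the difference between the losses of the denoisers built for $\nu$ and $\mu$. The full proof is in Appendix B.

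## 3 Robust Discrimination for General Covariance

The variance of a measure on $\mathcal B$ can be spread over $\log d$ scales, and then no single rescaling makes Theorem 2.2 useful. The next lemma shows that Wasserstein distance can nevertheless be detected one scale at a time.

**Lemma 3.1.** Let $\mu,\nu$ be centered, compactly supported, log-concave measures on $\mathbb R^d$, each with $\mathbb E|X|^2\le1$. Let $K\ge3$ be a power of 3. There are finitely many weights $w_j>0$ and linear maps $L_j:\mathbb R^d\to\mathbb R^{4^j}$, with $4^j$ and $|L_j|_{\rm op}$ at most $(dK)^C$, such that:

1. the images $L_j\mu$ and $L_j\nu$ have covariances at most $I$;
2. $\sum_jw_j4^j\le C$ and $\sum_jw_j|L_jx|^2\le C|x|^2$ for all $x$;
3. $W(\mu,\nu)^2\le C/K+CK^{21}\sum_jw_jW(L_j\mu,L_j\nu)^2$.

By property 2, the adversary must share its budget among the scales. Adding the discriminators of all scales gives the following.

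**Theorem 3.2.** Let $0<\epsilon<1/2$ and $\rho=\epsilon^C$. Let $\mu,\nu$ be log-concave measures on $\mathcal B$ with $W(\mu,\nu)\ge\epsilon$. There is an $\epsilon^{-C}$-computable function $h$ such that, for every compactly supported $\pi$,
$$W(\pi,\mu)\le\rho\ \Rightarrow\ \int h\,d\pi\ge\rho,\qquad W(\pi,\nu)\le\rho\ \Rightarrow\ \int h\,d\pi\le-\rho.$$

Both results are proved in Appendix C.

## 4 Robust Generalization for Covered Data

### 4.1 Main results under the covering assumption

**Theorem 4.1.** There is a universal constant $C$ with the following property. Let $\epsilon,\alpha\in(0,1/2)$ and $\delta=\epsilon^C$. Let $P$ be $m$-covered, and let $A,B\subset\mathcal B$ be measurable and $2\epsilon$-separated. Then some ReLU network $f$ with at most
$$(md/\alpha)^{\epsilon^{-C}}$$
parameters satisfies
$$\mathcal L_P^\delta(f)\le\alpha+P\{(x,y)\notin(A\times\{1\})\cup(B\times\{-1\})\}.$$
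In particular, $\mathcal L_P^\delta(f)\le\alpha$ if the classes of $P$ are $2\epsilon$-separated.

**Corollary 4.2.** There is a finite family $\mathcal F$ of networks of this size, depending only on $d,m,\epsilon,\alpha$, such that the following hold for every $m$-covered $P$.

1. $\min_{f\in\mathcal F}\mathcal L_P^\delta(f)\le\inf_g\mathcal L_P^\epsilon(g)+\alpha$, where $g$ ranges over all Borel classifiers.
2. Given $(md/\alpha)^{\epsilon^{-C}}$ independent samples, with probability at least $1-\alpha$ the robust training and test errors of every $f\in\mathcal F$ differ by at most $\alpha$.

**Remark 4.3.** Rescaling by $\sqrt d$ gives the same statements for data in $[0,1]^d$ whose classes are $2\epsilon$ apart in root mean square distance. The network then resists $\ell_2$ attacks of radius $\delta\sqrt d$, and hence $\ell_\infty$ attacks of radius $\delta$.

### 4.2 Proof sketch of Theorem 4.1

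Consider first two strongly log-concave measures and the sign of the function $h$ from Theorem 3.2. If the attackable points had non-negligible mass, the attacked inputs would have a law close to one of the two measures, on which $h$ has the wrong mean. For general log-concave measures, we condition on a noisy copy of the input, which makes both measures strongly log-concave. We then combine the tests for all pairs $(\mu_i,\mu_j)$ and simulate the resulting circuit by a network. The full proof is in Appendix D.

## 5 Lower Bound for Linearly Separable Covered Data

One might hope that two log-concave measures can always be told apart by a model of fixed polynomial size, such as a quadratic. This is false.

**Theorem 5.1.** Let $0<\epsilon<c$, $d\ge d_0(\epsilon)$ and $\delta>0$. Let $\mathcal F$ be a class of Borel classifiers on $\mathbb R^d$ with VC dimension at most $d^{c\epsilon^{-1/5}}$. There is a 2-covered distribution $P$, with linearly separable and $2\epsilon$-separated classes, such that $\mathcal L_P^\delta(f)\ge1/3$ for every $f\in\mathcal F$.

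ReLU networks with at most $s\ge d$ parameters have VC dimension $s^{O(1)}$ (Bartlett et al., 2019). So the optimal exponent of $d$ in Theorem 4.1 lies between $c\epsilon^{-1/5}$ and $\epsilon^{-C}$. The proof, in Appendix E, tilts one measure in opposite directions by a random polynomial of high degree.

## 6 Conclusion

For separated data covered by polynomially many log-concave measures, polynomial-size networks generalize robustly at a radius independent of the dimension. It remains open whether the radius can be raised to a constant fraction of $\epsilon$, whether $\ell_\infty$ separation suffices, and whether such networks can be trained in polynomial time.

## A Preliminaries

**Log-concave measures.** Linear images of log-concave measures are log-concave. If $\mu$ is $K$-strongly log-concave and $f$ is 1-Lipschitz, then (see Bakry et al., 2014)
$$\operatorname{Cov}\mu\preceq I/K,\qquad \mu\{|f-\mu(f)|\ge s\}\le2e^{-Ks^2/2},\qquad W(\mu|_E,\mu)^2\le\frac2K\log\frac1{\mu(E)}.\tag{1}$$

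**Gaussian observations.** Let $X\sim\pi$ be bounded and let $Z$ be an independent Brownian motion. Let $\Gamma(t)$ be a continuous, piecewise smooth, nondecreasing diagonal matrix with $\Gamma(0)=0$, called the *precision*. We observe
$$dY=\dot\Gamma X\,dt+\dot\Gamma^{1/2}dZ,\qquad Y_0=0.$$
The posterior law of $X$ at time $t$ is proportional to $e^{\langle Y_t,x\rangle-\langle x,\Gamma(t)x\rangle/2}\pi(dx)$. Its mean $M_t=\Psi_t^\pi(Y_t)$ is a martingale. By the innovation theorem (Liptser and Shiryaev, 2001),
$$dY=\dot\Gamma\,\Psi_t^\pi(Y)\,dt+\dot\Gamma^{1/2}d\beta\tag{2}$$
for a Brownian motion $\beta$. When $\Gamma(t)=tI$, it is a Brownian motion in the filtration of $Y$. The drift is bounded and Lipschitz, so (2) has a unique strong solution.

For any other compactly supported $\nu$,
$$\int_0^t\|\dot\Gamma^{1/2}(\Psi_s^\pi-\Psi_s^\nu)(Y_s)\|^2ds\le|\Gamma(t)|_{\rm op}\,W(\pi,\nu)^2.\tag{3}$$
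Indeed, by Girsanov's theorem the left side is twice the relative entropy between the laws of the observations under $\pi$ and $\nu$. For point masses at $x,x'$ it equals $\langle x-x',\Gamma(t)(x-x')\rangle$, and relative entropy is jointly convex.

The Jacobian $\nabla\Psi_t^\nu$ is the posterior covariance. For log-concave $\nu$, a change of variables in (1) gives
$$0\preceq\Gamma^{1/2}\,\nabla\Psi_t^\nu\,\Gamma^{1/2}\preceq I.\tag{4}$$

**Lemma A.1 (Guan, 2024).** If $X$ is isotropic and log-concave in $\mathbb R^n$ and $\Gamma(t)=tI$, then
$$\frac d{dt}\|M_t\|^2=\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X\mid Y_t)^2\big)\le Cn\qquad(t>0).$$

Guan's Lemma 2.1 gives this for $t\le c$ and $n\ge C$. For larger $t$ it follows from (1), and for bounded $n$ from $\mathbb E|X|^4\le Cn^2$.

**Lemma A.2.** Let $X$ be bounded, centered and log-concave in $\mathbb R^n$, with covariance at most $I$. Let $M$ be its posterior mean at precision $\Gamma$. Then
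$$\|M\|^2\le Ctn\ \text{ if }\Gamma=tI,\qquad\text{and}\qquad\|M\|^2\le C\sqrt{n\operatorname{tr}\Gamma}\ \text{ in general.}$$

*Proof.* Write $X=SX'$ with $X'$ isotropic and $|S|_{\rm op}\le1$. An observation of $X$ at precision $tI$ can be produced from one of $X'$ by applying $S$ and adding independent noise. Jensen's inequality and Lemma A.1 give the first bound.

For the second, let $Y$ be the observation at precision $\Gamma$. Let $Y'$ be another observation, with independent noise, at precision $sI$. Duncan's (1970) formula for the mutual information states that $I(X;Y')=\frac12\int_0^s\|X-M'_t\|^2dt$. Applying it with and without conditioning on $Y$ gives
$$\tfrac s2\|X\|^2-Cs^2n\le I(X;Y')\le I(X;Y)+I(X;Y'\mid Y)\le\tfrac12\operatorname{tr}\Gamma+\tfrac s2(\|X\|^2-\|M\|^2).$$
Take $s=\sqrt{\operatorname{tr}\Gamma/n}$. ∎

## B Proofs for Section 2

We prove Theorem 2.2. Throughout, $\Gamma(t)=tI$, and $\lesssim$ hides constants and fixed powers of $\log(1/\theta)$. Set
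$$\eta=t_0=\theta^{10},\qquad t_{-1}=0,\qquad t_{i+1}=t_i/(1-\eta)\ \ (i\ge0),\qquad I_i=[t_i,t_{i+1}].$$
Let $J$ be the first index with $t_J\ge\theta^{-2}$, and put $\ell=J\eta$. Then $e^\ell\le t_J/t_0\le2\theta^{-12}$.

Write $\psi_t(x)=\Psi_t^\nu(tx)$ and $r_i(x)=x-\psi_{t_i}(x)$. By (4), both maps have symmetric Jacobians between $0$ and $I$. Hence they are 1-Lipschitz, and $\langle r_i(x)-r_i(x'),x-x'\rangle\ge|r_i(x)-r_i(x')|^2$. Since $\eta\le1/2$, it follows that
$$|(x-\eta r_i(x))-(x'-\eta r_i(x'))|^2\le|x-x'|^2-\tfrac32\eta|r_i(x)-r_i(x')|^2.\tag{5}$$

**Step 1: A generator and its polynomial approximation.** For a Brownian motion $\beta$, define
$$\tilde X_0=\frac{\beta_{t_0}}{t_0},\qquad\tilde X_{i+1}=\tilde X_i-\eta r_i(\tilde X_i)+\frac{\beta_{t_{i+1}}-\beta_{t_i}}{t_{i+1}},\qquad F=\big(\sqrt\eta\,r_i(\tilde X_i)\big)_{0\le i<J}.$$
Let $k=\lceil4\theta^{-20}\rceil$. Split each $I_i$, $-1\le i<J$, into $k^2$ pieces of equal length $\Delta_i$. Regard $F$ as a function of the normalized increments $g_1,g_2,\dots$ of $\beta$ on these pieces. They are independent standard Gaussian vectors.

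Changing a variable of $I_i$ by $w$ changes $\tilde X_{i+1}$ by $\sqrt{\Delta_i}\,w/t_{i+1}$. Summing (5) over the later steps shows that $F$ is $\lambda_i$-Lipschitz in this variable, where
$$\lambda_i=\kappa\sqrt{\Delta_i}/t_{i+1},\qquad\kappa=\sqrt{2/3}.$$
So the Hermite expansion $F=\sum_qF_q$ satisfies
$$\sum_qq\|F_q\|^2=\mathbb E|\nabla F|_{\rm HS}^2\le n\sum_{i\ge-1}\frac{t_{i+1}-t_i}{t_{i+1}^2}\le\frac{2n}{t_0}.$$

Let $Q$ be the orthogonal projection of $F$ onto the polynomials of degree at most $k$ that are affine in each vector $g_j$ separately. With derivatives taken in the sense of distributions,
$$\|F_q\|^2=\frac1{q!}\sum_{j_1,\dots,j_q}|\mathbb E\nabla_{j_1}\cdots\nabla_{j_q}F|_{\rm HS}^2.$$
For $q\le k$, the projection keeps exactly the terms with distinct indices. Now $F$ depends on the variables of each $I_i$ only through their sum. Each term therefore depends only on the intervals to which its indices belong. For fixed intervals, the fraction of tuples with a repeated index is at most $q^2/k^2\le q/k$. For $q>k$ the whole of $F_q$ is lost, and $1\le q/k$. Thus
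$$\|F-Q\|^2\le\sum_q\frac qk\|F_q\|^2\le\theta^{10}n.\tag{6}$$

**Step 2: The denoiser.** The input is a path $Y$. The state is a vector-valued polynomial in the variables not yet substituted, initially $Q$. Set $\hat M_{-1}=0$. For $i=-1,\dots,J-1$, do the following.

1. If $i\ge0$, let $\sqrt\eta\,\hat r_i$ be the constant term of component $i$ of the state. Output $\hat M_i=Y_{t_i}/t_i-\hat r_i$ and delete that component.
2. For each piece $[s,s+\Delta_i]$ of $I_i$ in order, write the state as $q+Tg$, where $g$ is the variable of this piece. Replace it by
$$q+[T]_{\lambda_i}\hat g,\qquad\hat g=(Y_{s+\Delta_i}-Y_s-\Delta_i\hat M_i)/\sqrt{\Delta_i}.$$

Here $T$ maps $\mathbb R^n$ into the Gaussian $L^2$ space of the later variables. Clipping does not enlarge the range of $T$. So the state remains separately affine and of degree at most $k$.

Define $D_\nu(x)=\sum_{i=0}^{J-1}\eta\,\mathbb E|x-\hat M_i|^2$, where the denoiser is run on $Y_t=tx+Z_t$.

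**Step 3: Error recursions.** Let $X\sim\pi$, $Y_t=tX+Z_t$ and $X_t=Y_t/t$. Let $M_t$ be the posterior mean under $\pi$. Drive the generator by the innovation process $\beta$ of $\pi$ from (2). For $0\le i<J$, put
$$u_i^2=\frac1{|I_i|}\int_{I_i}\|M_s-\hat M_i\|^2ds,\qquad a_i^2=\frac1{|I_i|}\int_{I_i}\|M_s-\psi_{t_i}(X_{t_i})\|^2ds,\qquad v_i=\|\hat r_i-r_i(\tilde X_i)\|.$$
Write $u^2=\sum_i\eta u_i^2$, and define $a$ and $v$ likewise. Also put
$$e_i=\|X_{t_i}-\tilde X_i\|\quad(0\le i\le J),\qquad b=\frac1{t_0}\int_0^{t_0}\|M_s\|\,ds.$$

For $s\in I_i$, the output $\hat M_i$ is determined by the observations up to time $s$. Hence $\|X-\hat M_i\|^2=\|X-M_s\|^2+\|M_s-\hat M_i\|^2$, which gives
$$\int D_\nu\,d\pi=u^2+(\text{a quantity that does not depend on }\nu).\tag{7}$$

Compare the state with the *ideal state*, obtained from $F$ by substituting the true increments of $\beta$ and deleting the same components. Let $S_i$ be their $L^2$ distance at time $t_i$, before component $i$ is deleted. The norm is taken over both the past and the unsubstituted variables.

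Each increment of $\beta$ is independent of both current states, so Lemma 2.3 applies. On a piece of $I_i$ we have $\hat g-g=\Delta_i^{-1/2}\int(M_s-\hat M_i)\,ds$. Deleting component $i$ lowers the squared distance by at least $\eta v_i^2$. Using (6) and $|I_i|=\eta t_{i+1}$ for $i\ge0$, we get
$$S_0\le\theta^5\sqrt n+b,\qquad S_{i+1}\le\sqrt{S_i^2-\eta v_i^2}+\kappa\eta u_i.\tag{8}$$
This implies $\eta v_i^2\le S_i^2-S_{i+1}^2+2\eta u_iS_{i+1}$. Summing over $i$, with $S=\max_iS_i$, gives
$$v^2\le S^2+2\sqrt\ell\,Su.\tag{9}$$

Let $\bar M_i$ be the average of $M_s$ over $I_i$. By (2),
$$X_{t_{i+1}}=X_{t_i}-\eta(X_{t_i}-\bar M_i)+(\beta_{t_{i+1}}-\beta_{t_i})/t_{i+1}.$$
In $L^2$, the vector $X_{t_i}-\bar M_i$ is within $a_i$ of $r_i(X_{t_i})$ and within $u_i+v_i$ of $r_i(\tilde X_i)$. Also $\hat M_i-\psi_{t_i}(X_{t_i})=r_i(X_{t_i})-\hat r_i$. Together with (5), these facts give
$$e_0\le b,\qquad e_{i+1}\le e_i+\eta\min(a_i,\,u_i+v_i),\qquad u_i\le a_i+e_i+v_i.\tag{10}$$

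**Step 4: Bounds on $a$ and $b$.** Couple $X'\sim\nu$ optimally with $X$, observe it with the same noise $Z$, and let $M'_s$ be its posterior mean. Then $\|\psi_s(X_s)-M'_s\|\le W(\pi,\nu)$. By (3),
$$\int_0^t\|M_s-\psi_s(X_s)\|^2ds\le t\,W(\pi,\nu)^2.$$
Passing from $M_s$ to $\psi_{t_i}(X_{t_i})$ through $\psi_s(X_s)$, $M'_s$ and $M'_{t_i}$ gives
$$a_i\le(\eta^{-1/2}+2)W(\pi,\nu)+\|M'_{t_{i+1}}-M'_{t_i}\|.$$
The squared norms of these martingale increments sum to at most $n$. Similarly, Lemma A.2 gives $b\le2W(\pi,\nu)+C\sqrt{t_0n}$. As $b$ depends only on $\pi$, the latter bound also holds with $\mu$ in place of $\nu$. Therefore
$$a\lesssim\theta^5\sqrt n+\theta^{-5}W(\pi,\nu),\qquad b\lesssim\theta^5\sqrt n+\min\{W(\pi,\mu),W(\pi,\nu)\}.\tag{11}$$

**Step 5: The excess loss is small near $\nu$.** By (10), $e_i\le b+\sqrt\ell\,a$. Insert $u_i\le a_i+e_i+v_i$ into (8). By Cauchy–Schwarz,
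$$S_{i+1}\le\sqrt{1+\kappa^2\eta}\;S_i+\eta(a_i+e_i).$$
The total amplification is at most $e^{\kappa^2\ell/2}=e^{\ell/3}\le2\theta^{-4}$. So $S\lesssim\theta^{-4}(\theta^5\sqrt n+b+a)$.

By (9), $v\le(1+\sqrt\ell)S+u/2$. By (10), $u\le a+\sqrt\ell\max_ie_i+v$. Combining these with (11) gives
$$u\lesssim\theta\sqrt n+\theta^{-9}W(\pi,\nu).\tag{12}$$

**Step 6: The excess loss is large near $\mu$.** By (8), $S\le S_0+\sqrt\ell\,u$. Then (9) and (10) give
$$e_J\le b+\sqrt\ell\,(u+v)\lesssim\theta^5\sqrt n+b+u.$$
The law $\tilde\nu$ of $\tilde X_J$ does not depend on $\pi$. Since $\|X_{t_J}-X\|\le\theta\sqrt n$, we get $W(\pi,\tilde\nu)\lesssim\theta\sqrt n+b+u$.

For $\pi=\nu$, this and (11)–(12) show that $W(\nu,\tilde\nu)\lesssim\theta\sqrt n$. For general $\pi$, the triangle inequality and (11) now give
$$W(\mu,\nu)\lesssim\theta\sqrt n+W(\pi,\mu)+u.\tag{13}$$

Construct $D_\mu$ in the same way, and write $u_\mu,u_\nu$ for the two values of $u$. By (13), some $\Lambda\lesssim1$ satisfies
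$$\Lambda u_\nu^2\ge W(\mu,\nu)^2-\Lambda\theta^2n-\Lambda W(\pi,\mu)^2.$$
By (12), $u_\mu^2\lesssim\theta^2n+\theta^{-18}W(\pi,\mu)^2$. Set $h=\Lambda(D_\nu-D_\mu)$. By (7), $\int h\,d\pi=\Lambda(u_\nu^2-u_\mu^2)$. This proves the first inequality of the theorem for small $\theta$, and the second follows by symmetry.

**Step 7: Computability.** The denoiser makes $\mathrm{poly}(1/\theta)$ substitutions and reads $Y$ only at the ends of the pieces. Its state has $(2n)^{\mathrm{poly}(1/\theta)}$ coefficients in the orthonormal basis of separately affine monomials. Taking $\pi=\nu$ above gives $\|r_i(\tilde X_i)\|\le\sqrt{n/t_0}+e_i$, so $\|Q\|\le\|F\|\le\mathrm{poly}(1/\theta)\sqrt n$.

A substitution increases the norm of the state by at most $\lambda_i|\hat g|$, and $\sqrt\eta\,|\hat r_i|$ is at most that norm. So all states and outputs are bounded by
$$2^{\mathrm{poly}(1/\theta)}\Big(\sqrt n+|x|+\sum_j|z_j|\Big),$$
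where the $z_j$ are the normalized increments of $Z$. By Chebyshev's inequality, averaging $(nR)^{\mathrm{poly}(1/\theta)}$ runs estimates $h(x)$ within $1/(2R)$ with probability $0.9$. With probability $0.9$, all Gaussian samples used are also bounded by $(nR)^{\mathrm{poly}(1/\theta)}$.

Clipping is 1-Lipschitz in Hilbert–Schmidt norm. On this bounded set, the whole computation therefore amplifies rounding errors by at most $(nR)^{\mathrm{poly}(1/\theta)}$. It suffices to store $Q$, sample the Gaussians, and perform the arithmetic and clipping with $\mathrm{poly}(1/\theta)\log(nR)$ digits. Clipping to this accuracy takes polynomial time by an approximate singular value decomposition. The circuit has size $(nR)^{\mathrm{poly}(1/\theta)}$. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 3.1

**Step 1: Weights.** Put $\omega=K^{-14}$, and define $q$ by $3^q=K/\omega=K^{15}$. Let $j_0=\lceil\log_4d\rceil$, and let $j$ range over $0,\dots,j_0+q-1$.

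Use an eigenbasis of $\operatorname{Cov}\mu+\operatorname{Cov}\nu$, in decreasing order of eigenvalues, and pad with zero coordinates. Group the coordinates as $G_0=\{1\}$ and $G_j=\{4^{j-1}+1,\dots,4^j\}$. Let $s_j$ be the largest eigenvalue in $G_j$. It is at most every eigenvalue in $G_{j-1}$, so $\sum_j4^js_j\le C$. Define
$$w_j=4^{-j}\Big(0.9^j+\sum_i0.9^{|i-j|}4^is_i\Big).$$
Then $w_j\ge s_j$ and $\sum_jw_j4^j\le C$. Moreover,
$$3.6\,w_{j+1}\le w_j\le(4/0.9)\,w_{j+1}\le3^{1.4}w_{j+1}.\tag{14}$$

Let $L_j$ keep the groups $G_0,\dots,G_j$ and multiply $G_i$ by $w_i^{-1/2}$. Property 1 follows from $w_i\ge s_i$, and property 2 from $\sum_{j\ge i}w_j\le Cw_i$. The size bounds follow from the choice of $q$ and from $w_j\ge(0.9/4)^j$. Write $W_j=W(L_j\mu,L_j\nu)$.

**Step 2: A coupling.** We observe the rescaled vector in stages. Stage $j$ has two phases.

1. The precision of $G_j$ increases from $0$ to $\omega$.
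2. The precisions of the groups $G_i$ with $j-q<i\le j$ are multiplied by $e^\tau$, as $\tau$ runs from $0$ to $\log3$.

For $i\le j_0$, the group $G_i$ reaches precision $K$ in stage $i+q-1$ and is not observed afterwards. Up to the end of stage $j$, the observations involve only the first $4^j$ coordinates, whose laws are $L_j\mu$ and $L_j\nu$.

Solve (2) for both measures with the same Brownian motion, obtaining $Y^\mu$ and $Y^\nu$. On the observed coordinates, put $\xi=\Gamma^{-1/2}(Y^\mu-Y^\nu)$. Let $U_j$ be $\|\xi\|$ at the end of stage $j$, with $U_{-1}=0$.

During phase 1, $\operatorname{tr}\Gamma\le\omega\sum_{i\le j}3^{j-i}4^i\le4\omega4^j$. By Lemma A.2, both posterior means have $L^2$ norm at most $C\omega^{1/4}2^j$. The new block of $Y^\mu-Y^\nu$ integrates their difference over a precision interval of length $\omega$. So the new block of $\xi$ has $L^2$ norm at most $C\omega^{3/4}2^j$. The other blocks do not change.

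During phase 2, $\dot\Gamma=\Pi\Gamma$ for a coordinate projection $\Pi$. Hence
$$\dot\xi=\Pi\big(H-\tfrac12I\big)\xi+\dot\Gamma^{1/2}(\Psi^\mu-\Psi^\nu)(Y^\mu),$$
where $H$ is the average of $\Gamma^{1/2}\nabla\Psi^\nu\Gamma^{1/2}$ along the segment from $Y^\nu$ to $Y^\mu$. By (4), the first term has norm at most $|\xi|/2$. By (3), the time integral of the $L^2$ norm of the second term is at most $\sqrt{K\log3}\,W_j$. Grönwall's inequality gives
$$U_j\le\sqrt3\,\big(U_{j-1}+C\omega^{3/4}2^j+C\sqrt K\,W_j\big).$$
Multiply by $\sqrt{w_j}$ and take $\ell_2$ norms over $j$. By (14), $3w_j\le\frac56w_{j-1}$, so the first term can be absorbed:
$$\sum_jw_jU_j^2\le C\omega^{3/2}+CK\sum_jw_jW_j^2.\tag{15}$$

**Step 3: Returning to the original coordinates.** For $i\le j_0$, multiply the block $G_i$ of each final observation by $\sqrt{w_i}/K$. The two resulting vectors have laws $\mu$ and $\nu$ convolved with Gaussian noise of total variance at most $\sum_iw_i4^i/K\le C/K$.

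By (14), $w_i\le3^{1.4q}w_{i+q-1}=K^{21}w_{i+q-1}$. So the mean squared distance between the two vectors is at most
$$\frac1K\sum_{i\le j_0}w_iU_{i+q-1}^2\le K^{20}\sum_jw_jU_j^2.$$
Since $\omega^{3/2}=K^{-21}$, inequality (15) gives property 3. ∎

### C.2 Proof of Theorem 3.2

First suppose that the measures have the same mean, total variance at most 1, and distance at least $\epsilon/2$. Translate the mean to $0$. Apply Lemma 3.1 with $K$ of order $\epsilon^{-2}$, large enough that $C/K\le\epsilon^2/8$. Then $\sum_jw_jW_j^2\ge c\epsilon^{44}$.

Let $h_j$ be given by Theorem 2.2 for $L_j\mu$ and $L_j\nu$, and set $h=\sum_jw_j\,h_j\circ L_j$. Property 2, applied to an optimal coupling of $\pi$ and $\mu$, gives $\sum_jw_jW(L_j\pi,L_j\mu)^2\le CW(\pi,\mu)^2$. Thus
$$\int h\,d\pi\ge c\epsilon^{44}-C\theta-C\theta^{-19}W(\pi,\mu)^2,$$
and likewise for $-h$ and $\nu$. Take $\theta$ to be a small multiple of $\epsilon^{44}$. The conclusion then holds with $\rho_1=c\theta^{10}\le\epsilon$ in place of $\rho$. The size bounds in Lemma 3.1 show that $h$ is $\epsilon^{-C}$-computable.

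Now consider the general case. If the means are within $\rho_1/2$, translate $\nu$ so that they agree and apply the first case. This gives the conclusion with $\rho_1/2$. Otherwise, let $h$ be the signed distance to the hyperplane that bisects the two means. This gives the conclusion with $\rho_1/8$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Conditioning each $\mu_i$ on $\mathcal B$, and discarding those that give it no mass, we may assume that all are supported in $\mathcal B$. Take $\rho\le\epsilon$ from Theorem 3.2. It suffices to prove the theorem for $\delta=\rho/12$.

Let $\zeta$ be the largest power of 2 with $(2d+1)\sqrt d\,\zeta\le\delta$, and let $\mathbb G=(\zeta\mathbb Z)^d\cap2\mathcal B$. Then $\log|\mathbb G|=O(d\log(d/\delta))$.

Call a function $f:\mathbb G\to\{\pm1\}$ *safe* at $x\in A$ if it equals $+1$ at every grid point within $2\delta$ of $x$. Safety at $x\in B$ is defined with $-1$. We say that $f$ has *error at most $\tau$ for $(\mu,\nu)$* if its unsafe points in $A$ have $\mu$-mass at most $\tau$ and its unsafe points in $B$ have $\nu$-mass at most $\tau$.

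**Step 1: Strongly log-concave pairs.** Let $\mu,\nu$ be $K$-strongly log-concave on $\mathcal B$. We claim that some circuit of size $(2d)^{\epsilon^{-C}}$ has error at most $\chi=e^{-K\rho^2/8}$.

By (1), conditioning either measure on a set of mass greater than $\chi$ moves it by at most $\rho/2$ in $W$. If $\mu(A)\le\chi$ or $\nu(B)\le\chi$, a constant circuit works. Otherwise
$$W(\mu,\nu)\ge W(\mu|_A,\nu|_B)-\rho\ge\epsilon,$$
and Theorem 3.2 supplies $h$. Take the median of $O(\log|\mathbb G|)$ evaluations and fix the random bits by a union bound. This gives a deterministic circuit that computes $h$ within $\rho/2$ on all of $\mathbb G$. Let $f$ be its sign.

Suppose that the unsafe set $E\subset A$ has $\mu(E)>\chi$. Move each point of $E$ to a grid point within $2\delta$ at which $f=-1$, and let $\pi$ be the image of $\mu|_E$. Then $W(\pi,\mu)\le2\delta+\rho/2\le\rho$, but $\int h\,d\pi\le\rho/2$. This contradicts Theorem 3.2. The argument for $B$ is the same.

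**Step 2: General pairs.** Let $\mu,\nu$ be log-concave on $\mathcal B$ and let $0<\tau<1/2$. We claim that some circuit of size $(d/\tau)^{\epsilon^{-C}}$ has error at most $\tau$.

Set $K=256\rho^{-2}\log(1/\tau)$. Let
$$\varphi_z(x)=\exp\big(\sqrt K\langle z,x\rangle-K|x|^2/2\big),$$
which is the density at $z$ of $N(\sqrt Kx,I)$ with respect to $N(0,I)$. Write $\mathbb E_z$ for expectation under $N(0,I)$.

The probability measures proportional to $\varphi_z\mu$ and $\varphi_z\nu$ are $K$-strongly log-concave. Let $f_z$ be the first circuit, in a fixed enumeration, that satisfies Step 1 for this pair. Put
$$p(x)=\mathbb E_z\big[\varphi_z(x)\mathbf 1\{f_z\text{ is unsafe at }x\}\big].$$
By Fubini's theorem, $\int_Ap\,d\mu\le\chi$ and $\int_Bp\,d\nu\le\chi$. Call $x$ *good* if $p(x)\le\sqrt\chi$. By Markov's inequality, the other points have mass at most $\sqrt\chi\le\tau$ in each class.

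Let $x$ be good, with label $y$, and let $x'\in\mathbb G$ be within $2\delta$ of $x$. By Cauchy–Schwarz,
$$\mathbb E_z\big[\varphi_z(x')\mathbf 1\{f_z(x')\ne y\}\big]\le\big(p(x)\,e^{K|x-x'|^2}\big)^{1/2}\le e^{-K\rho^2/32+2K\delta^2}\le\tau^4.$$
Therefore $y\,\mathbb E_z[\varphi_z(x')f_z(x')]\ge1/2$.

The variable $\varphi_z(x')f_z(x')$ has second moment $e^{K|x'|^2}\le e^{4K}$. An average of $\lceil100e^{4K}\rceil$ independent copies is thus within $1/4$ of its mean with probability at least $0.8$. Take the median of $O(\log|\mathbb G|)$ such averages. With positive probability, it is within $1/4$ of the mean at every grid point, and the average of $|z|^2$ over all samples is at most $4d$.

Fix such samples, compute each $\varphi_z(x')$ within $1/8$, and output the sign of the median. This circuit is safe at every good point. It has the claimed size because $e^{4K}=\tau^{-1024/\rho^2}$.

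**Step 3: Many components.** Apply Step 2 to every ordered pair $(\mu_i,\mu_j)$ with $\tau=\alpha/(2m^2)$, obtaining circuits $f_{ij}$. Set $f_0=\max_i\min_jf_{ij}$.

If $f_0$ is unsafe at $x\in A$, then for every $i$ some $f_{ij}$ is unsafe at $x$. So these points have $\mu_i$-mass at most $m\tau$ for every $i$. If $f_0$ is unsafe at $x\in B$, then for every $j$ some $f_{ij}$ is unsafe at $x$. So these points have $\mu_j$-mass at most $m\tau$ for every $j$. The total $P_X$-mass of unsafe points is at most $2m^2\tau=\alpha$.

**Step 4: From the circuit to a network.** We use the standard device of shifted grids. For $s=0,\dots,2d$, round each coordinate down to the set $((2d+1)\mathbb Z+s)\zeta$. This moves a point by at most $\delta$. Call the open intervals of length $\zeta$ just to the left of the points of this set the *transition zones* of shift $s$. Zones of different shifts are disjoint. So, for every input, at least $d+1$ shifts have no coordinate in a transition zone.

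Outside the transition zones, each binary digit of a rounded coordinate agrees on $[-2,2]$ with a continuous piecewise linear function having $O(1/\zeta)$ pieces. One ReLU layer computes these functions. Boolean gates are simulated exactly by $1-a$ and $\max(a+b-1,0)$, and arranging them in layers has polynomial cost.

For each shift, run $f_0$ on these digits and clip its output to $[-1,1]$. Let $f$ be the sum of the $2d+1$ results. If $f_0$ is safe at $x$ and $|x'-x|\le\delta$, then at least $d+1$ summands of $f(x')$ equal the label of $x$. Hence $f(x')$ has the correct sign. ∎

### D.2 Proof of Corollary 4.2

Let $\mathcal F$ consist of the networks that Step 4 produces from all circuits within the size bound of Step 3. Then $\log|\mathcal F|\le(md/\alpha)^{\epsilon^{-C}}$. Part 2 follows from Hoeffding's inequality and a union bound, after enlarging $C$.

For part 1, fix $g$. Let $A$ be the set of $x\in\mathcal B$ such that $\operatorname{sgn}g=+1$ on the whole $\epsilon$-ball around $x$, and define $B$ likewise with $-1$. These sets are universally measurable. They are $2\epsilon$-separated, since otherwise a midpoint would receive both signs. For these sets, the last term in Theorem 4.1 equals $\mathcal L_P^\epsilon(g)$. ∎

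## E Proofs for Section 5

We prove Theorem 5.1. Let $n=d-1$, and let $p$ be the largest even integer with $p\le(128\epsilon)^{-1/5}$. Asymptotic notation refers to $n\to\infty$ with $p$ fixed.

**Step 1: Random log-concave measures.** Let $G\in(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries, and put $H_G(x)=\langle G,x^{\otimes p}\rangle$. Let $|G|_*$ be the maximum of $\langle G,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors $u_i$. The Sudakov–Fernique inequality gives $\mathbb E|G|_*\le p\sqrt n$. By Gaussian concentration, the symmetric convex set $\mathcal G=\{|G|_*\le2p\sqrt n\}$ has probability $1-e^{-\Omega(n)}$. For $G\in\mathcal G$, on the unit ball,
$$|H_G|\le2p\sqrt n,\qquad|\nabla H_G|\le2p^2\sqrt n,\qquad|\nabla^2H_G|_{\rm op}\le2p^3\sqrt n.$$

Set $b=1/(8p^3)$. Let $\mu_G$ be the measure on the unit ball with density proportional to
$$\exp\big(-n|x|^2/4+b\sqrt n\,H_G(x)\big).$$
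For $G\in\mathcal G$, it is symmetric and $(n/4)$-strongly log-concave, and its density with respect to the uniform measure is at most $e^n$. By (1),
$$\iint\langle x,x'\rangle^p\,d\mu_G\,d\mu_G\le C_pn^{-p/2}.\tag{16}$$
Along each ray, the radial density has logarithmic derivative at least $n-1-3n/4$. Hence $\int|x|^{2p}d\mu_G=1-o(1)$.

**Step 2: Separation.** Gaussian integration by parts gives
$$\mathbb E\,\mu_G(H_G)=b\sqrt n\;\mathbb E\Big[\int|x|^{2p}d\mu_G-\iint\langle x,x'\rangle^p\,d\mu_G\,d\mu_G\Big]=(1-o(1))\,b\sqrt n.$$
So $\Delta=\mu_G(H_G)-\mu_{-G}(H_G)$ has mean $(2-o(1))b\sqrt n$. Since $|\Delta|\le2|G|_*$, the event $\{G\in\mathcal G,\ \Delta\ge b\sqrt n\}$ has probability at least $b/(8p)$ for large $n$.

On this event, define subsets of the unit ball by
$$A_0=\{H_G\ge\mu_G(H_G)-b\sqrt n/4\},\qquad B_0=\{H_G\le\mu_{-G}(H_G)+b\sqrt n/4\}.$$
By (1), $\mu_G(A_0)$ and $\mu_{-G}(B_0)$ are $1-o(1)$. By the gradient bound, the two sets are at distance at least $b/(4p^2)=1/(32p^5)\ge4\epsilon$.

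**Step 3: Hardness.** Fix a measurable function $\phi$ with values $\pm1$, and let $\Phi(G)=\mu_G(\phi)-\mu_{-G}(\phi)$. We have
$$\nabla_G\,\mu_G(\phi)=b\sqrt n\int(\phi-\mu_G(\phi))\,x^{\otimes p}\,d\mu_G.$$
By (16), its squared norm is at most $C_pn^{1-p/2}$ on $\mathcal G$. Composing $\Phi$ with the nearest-point projection onto $\mathcal G$ gives an odd Lipschitz function of $G$, which has mean zero. Gaussian concentration yields
$$\Pr\{G\in\mathcal G,\ \Phi(G)\ge1/4\}\le\exp(-c_pn^{p/2-1}).$$

For a suitable $c$, the functions $x\mapsto\operatorname{sgn}f(x/2,0)$ with $f\in\mathcal F$ have VC dimension $V\le n^{p/2-3}$. By Haussler (1995), they have an $(e^{-n}/16)$-net in $L^1$ of the uniform measure with at most $e^{C(V+1)n}$ elements. Take a union bound over this net and use the density bound $e^n$. With probability $1-o(1)$, either $G\notin\mathcal G$ or $\Phi(G)<1/2$ for all these functions at once.

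Fix a $G$ with this property that also lies in the event of Step 2. Label $\mu_G$ by $+1$ and $\mu_{-G}$ by $-1$, with equal weights. Each of the functions above then has error $1/2-\Phi(G)/4>3/8$.

**Step 4: The distribution.** Let $\delta'=\min(\delta,1/2)$. Draw a uniform label $y$. Draw $x$ from $\mu_G|_{A_0}$ if $y=1$ and from $\mu_{-G}|_{B_0}$ otherwise. Let $P$ be the law of $((x/2,\,y\delta'),\,y)$.

The classes lie in the unit ball, are $2\epsilon$-separated, and are linearly separated by the last coordinate. Since $A_0$ and $B_0$ have mass at least $1/2$, the images of $\mu_G$ and $\mu_{-G}$ cover $P$. An adversary who sets the last coordinate to zero forces every $f\in\mathcal F$ to err with probability at least $3/8-o(1)\ge1/3$. ∎
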